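# Global models of optimal size for the non-invasive Global/Local coupling at arbitrary contrast

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Global/Local coupling converges quickly when the Global model of each patch has nearly the interface response of its Fine model. We determine how many elements this requires for linear problems with arbitrary material contrast. The patch is a bi-Lipschitz image of a square or a cube, with a regular mesh of size $1/n$. The Global model uses linear elements on a subdivision fixed in advance, and only its anisotropic material tensors depend on the Fine model. In 2D, $O(n^2)$ elements reproduce every thermal or elastic response exactly. In 3D, $O(n^3/\varepsilon)$ elements reproduce every thermal response within a factor $(1+\varepsilon)\gamma$, where $\gamma$ depends only on the shape and degree of the isotropic Fine elements. In 3D elasticity, $O(n^4)$ elements give the exact response. On the square and the cube, no smaller order in $n$ keeps the condition number bounded with shape-regular elements. For bounded delays, the asynchronous coupling then converges with an explicit relaxation, at a rate independent of the contrast and of the number of patches.

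## 1 Introduction

A large structure is commonly described by a coarse Global model, and its details by separate Fine models of some zones, called patches. The non-invasive Global/Local coupling [1, 2] iterates between these models until the interface forces are balanced. It only asks the software to apply interface loads and Dirichlet conditions.

El Kerim, Gosselet and Magoulès [3] made the coupling asynchronous and identified it as a primal domain decomposition method preconditioned by the Global model. They expect this preconditioner to do without the spectral coarse spaces [4] that make other methods robust. They also note that the size of the Global model limits the method, and they tune the relaxation by hand.

These observations lead to one question. The Global material inside a patch has no effect on the converged solution, so it can be chosen freely. *Can it always be chosen so that convergence does not depend on what the patch contains, and how many elements does this take?*

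Rigorous numerical upscaling [5, 6] builds problem-dependent basis functions, which a standard code does not provide. Network synthesis is closer to our question. Planar resistor networks have exact equivalents of quadratic size [7]. Camar-Eddine and Seppecher [8, 9] showed that the limits of 3D conductors obey the maximum principle, whereas elastic media can approach any objective energy; see [10] for spring networks. In these syntheses the geometry is adapted to the response. To our knowledge, no earlier result gives a fixed 3D mesh of the usual order of size that serves for all conductors, or the size needed in elasticity.

We answer the question in all four cases, with matching bounds in $n$. The construction treats the Global mesh as a medium in which linear circuits can be drawn. It borrows spectral sparsification from [11], the routing idea of Kolmogorov and Barzdin [12], and the classical planar crossover [13].

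Section 2 states the results. Section 3 constructs the Global models, Section 4 proves the lower bounds, and Section 5 applies the construction to the asynchronous iteration.

## 2 The coupling and its Global model

### 2.1 Condensed problems

We identify symmetric matrices with quadratic forms. After condensation on the interface, the Reference problem of [3] is
$$\sum_{s=0}^N A_s(F_sA_s^Tu-b_s)=0 .$$
Here $A_s$ is an assembly operator, and $F_s=J_s^TS^{s,F}J_s$ is the Fine Schur complement seen through the interpolation $J_s$. Let $G_s$ be the Schur complement of the Global model of the same zone. On the complement of the patches, $G_0=F_0$.

We assume that $\mathbf F=\sum A_sF_sA_s^T$ is positive definite, and we set $\mathbf G=\sum A_sG_sA_s^T$. Written for the interface field, the asynchronous iteration of [3] with delays $\sigma(s,j)$ is
$$u_{j+1}=u_j-\omega\,\mathbf G^{-1}\sum_{s=0}^NA_s\big(F_sA_s^Tu_{j-\sigma(s,j)}-b_s\big).\tag{1}$$

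Until Section 5 we consider one patch and drop the index $s$. We write $\operatorname{cond}(F,G)$ for the least $\kappa$ such that $F\preceq\alpha G\preceq\kappa F$ for some $\alpha>0$.

### 2.2 Global models

The patch $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bi-Lipschitz image of the unit cube. It carries a conforming, shape-regular, quasi-uniform simplicial mesh $\mathcal T$ of size $1/n$. Constants denoted by $C$ or $O(\cdot)$ depend only on these regularity assumptions.

The interface $\Gamma$ is a nonempty union of boundary facets. It includes any clamped facets, whose unknowns are removed at assembly. The nodes of $\mathcal T$ on $\Gamma$ carry $k=O(n^{d-1})$ unknowns, and $u(x)$ denotes their piecewise linear interpolant. Let $\mathcal R\subset\mathbb R^k$ be the space of constants in the thermal case, and of rigid motions in elasticity.

The *Kuhn mesh* of step $h$ is cut out by the hyperplanes $x_a-x_b\in h\mathbb Z$, for $0\le a<b\le d$, with $x_0=0$. The elements around a node correspond to the orderings of the coordinates $x_0,\dots,x_d$ centered there. This gives two facts.

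* **(K1)** On each side of a mesh hyperplane through a node, some element meets the hyperplane only at that node. Take an ordering whose extreme terms are $x_a$ and $x_b$.
* **(K2)** The $d+1$ cyclic shifts of an ordering give elements that pairwise meet only at the node.

Let $\mathcal T_\mu$ be the standard Freudenthal subdivision of $\mathcal T$. Each element is identified with a Kuhn simplex, following a global numbering of the nodes, and is cut by the Kuhn mesh of step $1/\mu$. This conforming mesh has $O(\mu^dn^d)$ elements and is shape-regular uniformly in $\mu$.

A *Global model on $\mathcal T_\mu$* is the $P_1$ model with one symmetric positive definite conductivity or elasticity tensor per element, whose nodes on $\Gamma$ are tied to $u(x)$. Its minimal energy for the data $u$ is $G(u)$. The interface unknowns and the Reference problem do not depend on $\mu$.

### 2.3 Fine models

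We assume throughout that $F\succeq0$ and $\ker F=\mathcal R$, and we call such a matrix *admissible*.

A *thermal patch* is a Lagrange finite element model on any mesh, with an arbitrary positive scalar conductivity in each element. Its interface nodes $x\in\Gamma$ receive the values $u(x)$. Let $\gamma$ be such that its stiffness matrix $\mathbf K$ satisfies
$$\mathbf K\preceq\mathcal L\preceq\gamma\mathbf K\tag{2}$$
for some graph Laplacian $\mathcal L$ with nonnegative weights.

If $\mathbf K$ has no positive off-diagonal entry, as for $P_1$ elements on a Kuhn mesh, then $\gamma=1$. In general, one compares each element matrix with a multiple of the Laplacian of the complete graph on its nodes (see also [14]). This bounds $\gamma$ by the largest ratio of two nonzero eigenvalues of an element matrix. So $\gamma$ depends neither on the conductivities nor on the Fine mesh size.

### 2.4 Main results

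**Theorem 1.**

1. *There is $\mu$, with $\mu\le C$ if $d=2$ and $\mu^3\le Cn$ if $d=3$, such that every admissible $F$, thermal or elastic, has a Global model on $\mathcal T_\mu$ with $G=F$.*
2. *Let $d=3$ and $0<\varepsilon\le1$. There is $\mu$ with $\mu^3\le C/\varepsilon$ such that every thermal patch has a Global model on $\mathcal T_\mu$ with*
$$F\preceq G\preceq(1+\varepsilon)\gamma F .$$

For the lower bounds, $\Omega$ is the unit square or cube, $\mathcal T$ is the Kuhn mesh of step $1/n$ with $n\ge2$, and $\Gamma=\partial\Omega$. An *isotropic patch* is a $P_1$ model on some $\mathcal T_\mu$ with one positive conductivity or Young's modulus per element, and Poisson's ratio $0.3$.

A *model with $p$ entries* is any positive semidefinite stiffness matrix with at most $p$ nonzero entries, acting on the interface unknowns and on any internal unknowns. Its internal block is invertible, and $G$ is its Schur complement. A $P_1$ model with $P$ elements has $O(P)$ entries.

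**Theorem 2.**

1. *In 2D and 3D, for thermal and elastic problems, and for every $\kappa$, there is an isotropic patch with the following property. Every $P_1$ model with $\operatorname{cond}(F,G)\le\kappa$, on any conforming mesh satisfying $(\operatorname{diam}T)^d\le\rho|T|$, has at least $c(\rho)n^d$ elements.*
2. *In 3D elasticity, if $p<81n^4$, then for every $\kappa$ some isotropic patch has no model with $p$ entries and $\operatorname{cond}(F,G)\le\kappa$.*
3. *In 3D elasticity, let $H$ be admissible and $\kappa\ge8$. Some isotropic patch with $H/\kappa\preceq F\preceq H$ satisfies $\operatorname{cond}(F,G)\ge2^{-10}\kappa$ for all models with $cn^4/\log n$ entries, where $c>0$ is absolute.*
4. *In the 3D thermal case, if $p<18n^4$, some isotropic patch has no model with $p$ entries and $G=F$.*

Part 3 applies for instance when $H$ is the homogeneous Global model. It shows that the obstruction is already present at finite condition numbers. The two theorems give the following orders for the number of shape-regular elements that is necessary and sufficient for all isotropic patches.

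| | condition number at most a fixed $\kappa>1$ | exact response |
|---|:-:|:-:|
| 2D thermal or elastic | $n^2$ | $n^2$ |
| 3D thermal | $n^3$ | $n^4$ |
| 3D elastic | $n^4$ | $n^4$ |

## 3 Construction of the Global model

### 3.1 Principle of the method

A *circuit* has the $k$ interface unknowns as inputs. Each further variable is either a copy of an earlier one or is given by an instruction
$$z=z_1+\lambda(z_2-z_3)$$
on earlier variables. The circuit has outputs $c\,(z-z')^2$ with $c\ge0$, and their sum is the form $Q(u)$ that it computes. An affine combination of $q$ variables takes at most $q$ instructions. A positive semidefinite form in $q$ variables that vanishes on constants therefore takes $O(q^2)$.

A *layout* places every variable and every output in a cell of some mesh. Instructions and outputs use variables of their own cell only, while a copy may also come from a cell that shares a facet. The *load* is the largest number of variables and outputs in one cell.

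We first turn layouts of bounded load into materials, and then construct small layouts.

For elasticity, in this section only, we rotate the axes so that $e=(1,\dots,1)\in\mathbb R^d$ is normal to no facet and orthogonal to no edge of any $\mathcal T_\mu$. This is possible because only finitely many directions occur. In both the thermal and the elastic case, the all-ones interface vector belongs to $\mathcal R$.

### 3.2 Tools for the construction

#### 3.2.1 From circuits to materials

**Lemma 3.** *For every $\Lambda$ there is an integer $M$ with the following property. Let a circuit compute a form $Q$ that vanishes on $\mathcal R$. Suppose it has a layout of load at most $\Lambda$ on $\mathcal T_\mu$, in which the cell of each input has a facet in $\Gamma$ containing the corresponding node. Then there are Global models $G_t$ on $\mathcal T_{M\mu}$ with $G_t\to Q$ as $t\to\infty$.*

*For a fixed layout, $G_t$ is continuous in the coefficients of the circuit, and the convergence is uniform when they remain bounded.*

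*Proof.* We call the simplices of $\mathcal T_\mu$ cells, and those of $\mathcal T_{M\mu}$ elements.

**Ports.** Choose a finite set of interior points of a facet, with rational barycentric coordinates and invariant under their permutations. We require at least $2\Lambda$ points, among which are $d$ disjoint affine frames of the facet. Mark these *ports* on every facet of every cell, and take $M$ divisible by their denominators. Each copy across a facet receives its own port.

By (K1), a cell has at each port an element that meets the facet only there. Along one facet we take these elements to be translates of each other. Their $d$ edges leaving the port have independent directions. We select one of these edges as the *stem* of the port, using the $j$-th direction for the $j$-th frame.

At a port $x\in\Gamma$ with stem direction $\tau$, the *reading* is $u(x)$ in the thermal case and $\tau\cdot u(x)/\tau\cdot e$ in elasticity. The readings of a facet determine $u$ on it, and they all equal $1$ for the all-ones vector. Each input is thus an affine combination of readings in its cell. We add these combinations to the circuit.

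**Drawing.** Replace each instruction by the relations
$$s=z_3+\lambda(z_2-z_3),\qquad s'=\tfrac12(z_1+s),\qquad z=2s'-z_3 .$$
Each of them sets to zero a linear form in three variables whose coefficients sum to zero. In every cell, draw the relations and outputs as points. Draw each variable as a tree joining the points and ports where it occurs.

For $d=3$ this can be done without crossings. For $d=2$, replace each crossing of two variables $a,b$ by the planar arrangement
$$s=\tfrac12(a+b),\qquad b'=2s-a,\qquad a'=2s-b .$$
The first relation lies between the two incoming lines, and the other two lie on the sides of $a$ and $b$ respectively. Together they are linearly equivalent to $a'=a$, $b'=b$, $s=(a+b)/2$.

The *core* of a cell is the union of its elements that do not touch its boundary. It is a smaller simplex. For large $M$, the drawing can be approximated in the mesh as follows. Each point becomes an element of the core, with a separate vertex for each arriving branch. Each tree becomes a connected set of core edges and stems, and distinct trees of the cell share no node. For a given $\Lambda$, finitely many drawings in the reference simplex suffice, so one $M$ serves for all cells.

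**Thermal materials.** Let $\varphi$ be the temperature. A linear form in the vertex values of an element $T$, with coefficients of sum zero, equals $\xi\cdot\nabla\varphi|_T$ for some vector $\xi$. Its square is the energy of the tensor $\xi\xi^T/|T|$ on $T$. The following energies therefore come from positive semidefinite tensors:

* $\mathcal E_0$, the sum of the outputs;
* $\mathcal E_1$, the sum of the squared residuals of the relations and of the squared differences along the edges of the trees;
* $\mathcal E_2$, the energy of a homogeneous material.

Let $G_t$ be the Global model with energy $\mathcal E_0+t\mathcal E_1+t^{-1}\mathcal E_2$.

By induction along the circuit, the value of $\varphi$ on the tree of a variable differs from the value computed from $u$ by a linear combination of the forms squared in $\mathcal E_1$. Hence every field with data $u$ satisfies
$$\sqrt{Q(u)}\le\sqrt{\mathcal E_0}+C_1\sqrt{\mathcal E_1}.\tag{3}$$
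Conversely, give each tree its computed value, and give the other free nodes the value zero. Then $\mathcal E_0=Q(u)$, $\mathcal E_1=0$ and $\mathcal E_2\le C_2|u|^2$. By the Cauchy–Schwarz inequality,
$$(1+C_1^2/t)^{-1}Q\preceq G_t\preceq Q+(C_2/t)I.\tag{4}$$
The constants $C_1,C_2$ depend on the layout and are bounded on bounded sets of coefficients. Continuity of $G_t$ holds because all tensors are positive definite.

**Elastic materials.** Let $\Omega'$ be the union of the cores and of the elements around the ports of interior facets. It is connected through facets and does not touch $\partial\Omega$.

For a displacement $w$ and an element $T\subset\Omega'$, project the strain orthogonally onto the space $\{\operatorname{sym}(e\otimes\xi):\xi\in\mathbb R^d\}$. Write the projection as $\operatorname{sym}(e\otimes\xi_T)$. Let $\mathcal E_3$ be the sum of the squared norms of the remainders.

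We claim that $\mathcal E_3=0$ exactly when $w=r+\varphi e$ on $\Omega'$, with one rigid motion $r$ and a scalar $P_1$ field $\varphi$. In that case $\xi_T=\nabla\varphi|_T$.

Indeed, if $\mathcal E_3=0$, then $w=r_T+\varphi_Te$ on each element. For two elements sharing a facet, let $W$ be the skew gradient of $r_T-r_{T'}$. Continuity gives $W\tau=\alpha(\tau)e$ for tangent vectors $\tau$, with $\alpha$ linear. Since $\tau\cdot W\tau=0$, we get $\alpha(\tau)(\tau\cdot e)=0$. As $e$ is not normal to the facet, $\alpha=0$. A skew matrix that vanishes on a hyperplane is zero, so $r_T-r_{T'}$ is a constant multiple of $e$. The claim follows.

Now take the thermal construction and make three changes.

* Replace $\nabla\varphi|_T$ by $\xi_T$.
* On a stem $xy$ with $x\in\Gamma$, replace the difference by $\tau\cdot(w(y)-w(x))/\tau\cdot e$.
* Add $\mathcal E_3$ to $\mathcal E_1$.

Every term is the square of a linear function of the strain of one element, so it comes from an elasticity tensor.

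In finite dimension, any $w$ lies on $\Omega'$ within a fixed multiple of $\sqrt{\mathcal E_3}$ of some $r+\varphi e$. Up to this error, all the forms are those of the thermal construction for the field $\varphi$ and the readings of $u-r$. Here we use $\tau\cdot r(y)=\tau\cdot r(x)$ on a stem. Since $Q(u-r)=Q(u)$, inequality (3) still holds. For the upper bound in (4), take $w=\varphi e$ at the free nodes. ∎

#### 3.2.2 Routing and folding

We now use as cells the cubes of the grid $\{0,\dots,\nu-1\}^d$. Its *floor* is the layer where the last coordinate vanishes.

**Lemma 4.** *Place sources and targets in boundary cubes, with $O(1)$ per cube, and let each target request a copy of one source. Then all requests can be served with load $O(1)$.*

*Proof.* Chain the targets of each source. It remains to join pairs of boundary cubes, each cube being an endpoint $O(1)$ times.

For $d=2$, assign a diagonal cube to each pair, with $O(1)$ pairs per diagonal cube. From each endpoint, move perpendicularly to the boundary to the row or column of that cube, and then along it. Each grid line is used $O(1)$ times.

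For $d=3$, first join every endpoint to the floor. From the top, go straight down. From a face $x=\text{const}$, use the path $(x,y,z)\to(z,y,z)\to(z,y,0)$, and proceed symmetrically for $y$. Each line and each floor cube is used $O(1)$ times.

Say that two pairs conflict if their starting floor cubes have the same $y$, or their final floor cubes have the same $x$. Each pair has $O(\nu)$ conflicts, so a greedy coloring uses $O(\nu)$ colors. Each path rises to the height given by its color modulo $\nu$, moves in $x$, moves in $y$, and descends. Again each line is used $O(1)$ times. ∎

We say that a circuit *fits in side $\nu$* if it has a layout of load $O(1)$ on this grid, with its inputs in boundary cubes. By Lemma 4, the inputs can be moved to any boundary cubes, with $O(1)$ per cube. Moving them to the floor shows that the circuit also fits in every larger side.

We shall use twice the following observation. Suppose that a map between two meshes has fibers of size $O(1)$ and sends adjacent cells to cells joined by a chain of length $O(1)$. Then it carries a layout of bounded load to another one, once copies are inserted along the chains.

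**Lemma 5.** *Consider a layout of load $O(1)$ on an $L\times L\times\ell$ grid, with $\ell\le L$ and with its inputs on the sides $x=0$ and $y=0$. Then the circuit fits in side $\nu=\lceil(L^2\ell)^{1/3}\rceil$.*

*Proof.* Let $\zeta$ be the $2\nu$-periodic sequence $0,1,\dots,\nu-1,\nu-1,\dots,1,0$. Put $\ell'=\ell(1+L/\nu)$, so that $\ell\le\nu$ and $\ell'\le2\nu$. Map $(x,y,z)$ to
$$\big(\zeta(x),\zeta(y),\zeta(\eta)\big),\qquad \eta=\lfloor z+\ell x/\nu+\ell' y/\nu\rfloor .$$
Adjacent cubes remain at bounded distance, and the inputs land on the boundary.

Fix an image cube. Since $0\le\eta\le\ell(1+L/\nu)^2\le4\nu$, there are $O(1)$ choices for $\eta$. Since $0\le z+\ell x/\nu<\ell'$, the value of $\eta$ confines $y$ to an interval of length $2\nu$, and $\zeta(y)$ leaves $O(1)$ choices. The same argument then applies to $x$, after which $z$ is determined. ∎

**Lemma 6.** *If a circuit computing a form that vanishes on $\mathcal R$ fits in side $\nu$, then the conclusion of Lemma 3 holds on $\mathcal T_{M\lceil\nu/n\rceil}$, for a fixed $M\le C$.*

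*Proof.* Let $\mu=\lceil\nu/n\rceil$ and enlarge the side to $\mu n$. Identify the grid with the unit cube, and move each input to a boundary cube containing the preimage of its node.

Send each cube to an element of $\mathcal T_\mu$ containing the image of its center. The fibers have size $O(1)$. The image of an interior segment of length $O(1/(\mu n))$ meets $O(1)$ elements, and these are connected through facets. This provides the chains between adjacent cubes. It also joins each input to an element of the kind required in Lemma 3. ∎

### 3.3 Exact models

We prove part 1 of Theorem 1. For an admissible $Q$, write $Q(u)=\sum_{a=1}^k(f_a\cdot u)^2$, where the $f_a$ are the columns of $Q^{1/2}$. The entries of each $f_a$ sum to zero.

In a $k\times k$ grid, copy $u_i$ along column $i$. Along row $a$, carry $u_1$ and the variables
$$z_{a,1}=u_1,\qquad z_{a,i}=z_{a,i-1}+f_{a,i}(u_i-u_1).$$
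The output of the row is $(z_{a,k}-u_1)^2=(f_a\cdot u)^2$. The load is bounded, and only the coefficients depend on $Q$, continuously.

For $d=2$ this circuit fits in side $k=O(n)$. For $d=3$, Lemma 5 with $L=k$ and $\ell=1$ gives side $O(n^{4/3})$. Lemma 6 provides Global models $G_t(Q)$ on one mesh $\mathcal T_\mu$ of the announced size.

Take a small closed ball around $F$ in the space of symmetric matrices vanishing on $\mathcal R$, all of whose members are admissible. On this ball, $G_t(Q)\to Q$ uniformly. For large $t$, the continuous map
$$Q\longmapsto F+Q-G_t(Q)$$
sends the ball into itself. By Brouwer's theorem it has a fixed point, and there $G_t(Q)=F$. ∎

### 3.4 Thermal models in 3D

We prove part 2 of Theorem 1.

**Reduction to few links.** Eliminating a node from a graph Laplacian gives a graph Laplacian. Condensing (2) thus gives a form
$$Q_0(u)=\sum_{x,y}w_{xy}\big(u(x)-u(y)\big)^2,\qquad w_{xy}\ge0,\qquad F\preceq Q_0\preceq\gamma F,\tag{5}$$
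where the sum runs over the Fine interface nodes.

We use the following theorem of Batson, Spielman and Srivastava [11]. If $Q_0=\sum v_iv_i^T$ on $\mathbb R^k$ and $\beta>1$, there are weights $c_i\ge0$, at most $\lceil\beta k\rceil$ of them nonzero, such that
$$Q_0\preceq\sum c_iv_iv_i^T\preceq\Big(\frac{\sqrt\beta+1}{\sqrt\beta-1}\Big)^2Q_0 .$$
It gives a form $Q$ with $O(n^2/\varepsilon^2)$ terms and $F\preceq Q\preceq(1+\varepsilon/2)\gamma F$.

Group the terms according to the ordered pair of facets of $\mathcal T$ containing $x$ and $y$. Each pair carries a form in at most six inputs, which one cell can compute. There are $O(n^4)$ possible pairs. The number of pairs used is therefore at most $gn^2$, where $g$ is a power of $4$, independent of the patch, with $g\le C\min(\varepsilon^{-2},n^2)$.

**Placing three quarters of the pairs.** View the pairs as the edges of a bipartite graph, whose vertices carry the three inputs of a facet. Split the vertices into copies of degree at most $g$. The graph remains simple and has $O(n^2)$ vertices.

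Give each vertex an independent uniform label in $\{1,\dots,g\}$, and put $\ell=\lceil n/\sqrt g\rceil$. Define the weight of $(a,b)$ as the number of left vertices labeled $a$, plus the number of right vertices labeled $b$, plus the number of edges between them.

Condition on the labels $(a,b)$ of the ends of a given edge. Fewer than $2g$ edges share an end with it, and each is counted with probability $1/g$. Every other edge is counted with probability $1/g^2$. The expected weight is thus $O(1+n^2/g)$, which is at most $C_0\ell^2$ for a constant $C_0$.

Call $(a,b)$ *light* if its weight is at most $4C_0\ell^2$. By Markov's inequality, for some labeling at least three quarters of the edges have light labels. When $g=1$, all of them do.

Divide a $g\ell\times g\ell\times\ell$ grid into a $g\times g$ array of blocks of side $\ell$. If the label $a$ occurs in a light couple, copy its $O(\ell^2)$ left vertices along row $a$ of the array, with $O(1)$ on each grid line. Do the same for right vertices along the columns.

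In each light block, place its $O(\ell^2)$ pairs on the floor of the block, with $O(1)$ per cube, and feed them by Lemma 4. The load is bounded. By Lemma 5, and Lemma 4 for the repeated inputs, this part of the circuit fits in side
$$O\big((g^2\ell^3)^{1/3}\big)=O(ng^{1/6}).$$

**Placing the rest.** At most $(g/4)n^2$ pairs remain. Repeat the construction with $g/4,g/16,\dots,1$. The sides obtained are bounded by a geometric series of sum $O(ng^{1/6})$. Put these grids side by side on the floor of a grid of that side, with their inputs on the floor, and feed them all by Lemma 4.

Thus the circuit for $Q$ fits in side $O(n\varepsilon^{-1/3})$. Lemma 6 gives $G_t\to Q$ on a mesh with $\mu^3\le C/\varepsilon$. Both forms have kernel $\mathcal R$. For large $t$, a multiple $G$ of $G_t$ therefore satisfies $Q\preceq G\preceq(1+\varepsilon/4)Q$. We conclude with $(1+\varepsilon/2)(1+\varepsilon/4)\le1+\varepsilon$. ∎

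### 3.5 Implementation details

The exact construction needs only $F$, which $k$ unloaded Dirichlet solves provide. The thermal construction needs the weights in (5). Finding such weights from matrix-vector products is the dictionary recovery problem of [15]. Each patch is treated independently of the others.

The Global software receives a fixed mesh, tie constraints and a list of tensors. These tensors are artificial and strongly anisotropic. They reproduce the interface response, while the interior fields still come from the Fine models. We have not estimated the constant $M$.

## 4 Lower bounds

### 4.1 Tools for the lower bounds

A *body* is a union of elements connected through facets. Its energy vanishes exactly when its temperature is constant, or its motion is rigid.

In 3D, prescribe finitely many distinct rational points, called *joints*, and a list of joints for each body. Suppose that each joint is either inside $\Omega$ and used by at most four bodies, or inside a face of $\Omega$ and used by one. Then the bodies can be realized on some $\mathcal T_\mu$ so that they meet each other and $\partial\Omega$ only at their joints.

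To see this, take a mesh on which the joints are well separated nodes. By (K1) and (K2), choose at each joint one element for each body that uses it. Join the elements of each body by arcs in the open cube, avoiding the elements and arcs of the other bodies. Refine sufficiently, and add to each body the elements that meet its arcs. The same construction gives parallel fibers in 2D.

When the material coefficient outside the bodies tends to zero, $F$ tends to the condensed energy of the bodies alone.

**Lemma 7.** *In 3D elasticity, every positive semidefinite matrix that vanishes on $\mathcal R$ is a limit of responses $F$ of isotropic patches.*

This is a finite element counterpart of the synthesis theorems of [9, 10]. We give a direct proof.

*Proof.* It suffices to build, for each nonzero rational $f\in\mathcal R^\perp$, bodies with condensed energy $c(f\cdot u)^2$, $c>0$, whose joints avoid a given finite set. Such constructions can be scaled and placed side by side, and their sums are dense.

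Choose rational points in general position: nine points $x_i$ inside each boundary triangle of $\mathcal T$, numbered $i=1,\dots,q$, and interior points $y_0,\dots,y_{q+1}$.

The nine forms $(x_i-y_i)\cdot u(x_i)$ of a triangle determine $u$ on it. This holds for three noncollinear points with three independent directions each, and hence generically. We can therefore write
$$f\cdot u=\sum_{i=1}^qt_i\,(x_i-y_i)\cdot u(x_i),\qquad t_i\in\mathbb Q .$$
By general position, $y_i-x_i$, $y_i-y_{i-1}$ and $y_i-y_{i+1}$ are independent. For a small rational $\lambda>0$, set
$$z_i=y_i+\lambda\big[t_i(y_i-x_i)+(y_i-y_{i-1})+(y_i-y_{i+1})\big].$$

Take one body for each pair $x_iy_i$, $y_iy_{i+1}$ and $y_iz_i$. Take one more body, the *frame*, with joints $y_0,y_{q+1},z_1,\dots,z_q$. A body with two joints $a,b$ can follow their displacements rigidly exactly when
$$\Delta_{ab}=(a-b)\cdot\big(w(a)-w(b)\big)=0 .$$

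The choice of $z_i$ cancels the coefficient of $w(y_i)$, for $1\le i\le q$, in the identity
$$\sum_{i=1}^q\big(t_i\Delta_{x_iy_i}+\lambda^{-1}\Delta_{y_iz_i}\big)+\sum_{i=0}^q\Delta_{y_iy_{i+1}}=f\cdot u+\psi .\tag{6}$$
So $\psi$ is a linear form in the displacements of the joints of the frame. It vanishes on rigid motions, because all the other terms do. Zero energy therefore implies $f\cdot u=0$.

Conversely, suppose $f\cdot u=0$ and keep the frame at rest. Determine $w(y_1),\dots,w(y_q)$ successively from
$$\Delta_{x_iy_i}=\Delta_{y_{i-1}y_i}=\Delta_{y_iz_i}=0 ,$$
whose three directions are independent. Then (6) gives $\Delta_{y_qy_{q+1}}=0$, so every body can move rigidly. The condensed energy has kernel $f^\perp$, and it therefore equals $c(f\cdot u)^2$. ∎

### 4.2 Proof of Theorem 2

**Part 1.** Join each inner node of $\mathcal T$ on the face $x_1=0$ to the opposite node on $x_1=1$ by a separate body of unit material. Give the rest of the patch the coefficient $\delta$.

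For $a\in\mathbb R^{(n-1)^{d-1}}$, let $u^-$ be the data whose first component takes the values $a$ at these nodes of $x_1=0$, all other values being zero. Define $u^+$ likewise on $x_1=1$. With positive constants independent of $\delta$,
$$F(u^-)\ge c_n|a|^2,\qquad F(u^-+u^+)\le C_n\delta|a|^2 .$$
Fix $\delta<c_n/(\kappa C_n)$.

Consider a model with $P$ elements. By averaging and Hölder's inequality, some plane $x_1=\theta$, with $0<\theta<1$, meets at most
$$\sum_T\operatorname{diam}T\le\rho^{1/d}P^{1-1/d}$$
elements. Suppose that $d(d+1)\rho^{1/d}P^{1-1/d}<(n-1)^{d-1}$. Then, for some $a\ne0$, the field of minimal energy with data $u^-+u^+$ vanishes on all these elements.

Its restriction to $x_1<\theta$, extended by zero, is a finite element field with data $u^-$. Hence $G(u^-)\le G(u^-+u^+)$. If $\operatorname{cond}(F,G)\le\kappa$, this gives $F(u^-)\le\kappa F(u^-+u^+)$, contrary to the choice of $\delta$.

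**Part 2.** A model with $p$ entries has at most $p$ internal unknowns, so there are finitely many sparsity patterns. The responses of these models thus form a semialgebraic set $\mathcal G_p$ of dimension at most $p$. Taking closures or semialgebraic images does not increase dimension [16, §2.8].

Here $\dim\mathcal R^\perp=18n^2$. Let $V\subset\mathcal R^\perp$ be a subspace of dimension $9n^2$, with orthogonal projector $\Pi_V$. By Lemma 7 there are patches with $F_j\to\Pi_V$.

If every patch had a model with condition number at most $\kappa$, a subsequence of the rescaled models would converge to some $G\in\overline{\mathcal G_p}$ with $\Pi_V\preceq G\preceq\kappa\Pi_V$. The range of $G$ is $V$. A semialgebraic subset of $\overline{\mathcal G_p}$ would then map onto the Grassmannian of these subspaces, which has dimension $81n^4$. Hence $p\ge81n^4$.

**Part 3.** Use coordinates $(x,y)\in\mathbb R^{9n^2}\times\mathbb R^{9n^2}$ on $\mathcal R^\perp$ in which $H=I$. By a volume argument, there are $2^{81n^4}$ square matrices $Y$ of operator norm at most $1$, at mutual distance at least $1/2$. Set
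$$F_Y(x,y)=\tfrac18|y-Yx|^2+\tfrac2\kappa\big(|x|^2+|y|^2\big).$$
Its eigenvalues lie in $[2/\kappa,1/2]$. By Lemma 7, some patch satisfies $F_Y/\sqrt2\preceq F\preceq\sqrt2F_Y$, and hence $H/\kappa\preceq F\preceq H$.

Suppose that each of these patches has a model with $p\le n^4$ entries and condition number below $2^{-10}\kappa$. After scaling, $F_Y\preceq G_Y\preceq2^{-9}\kappa F_Y$. The matrix $B_Y=I-(I+G_Y)^{-1}$ has norm at most $1$ and satisfies $\frac12F_Y\preceq B_Y\preceq G_Y$.

For $Y\ne Y'$, choose a unit vector $x$ with $|Yx-Y'x|\ge1/2$. Then
$$B_Y(x,Yx)\le2^{-7},\qquad B_{Y'}(x,Yx)\ge2^{-6}.$$
So some entry of $B_Y-B_{Y'}$ has modulus at least $2^{-8}/(18n^2)$. Comparing each entry with $O(n^2)$ thresholds, chosen to avoid ties, thus distinguishes all the matrices $Y$.

Fix a sparsity pattern. The matrix $(I+G)^{-1}$ is a block of the inverse of a positive definite matrix of size $O(n^4)$, whose entries are affine in the $p$ parameters. By Cramer's rule, each of the $O(n^6)$ comparisons is the sign of a polynomial of degree $O(n^4)$.

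Warren's theorem [17] states that $m\ge p$ polynomials of degree at most $q$ in $p$ variables have at most $(4\mathrm e\,qm/p)^p$ strict sign patterns. There are also at most $n^{Cp}$ sparsity patterns. It follows that $2^{81n^4}\le n^{C'p}$, which proves the claim.

**Part 4.** A thermal body with two boundary joints $x,y$ has energy $c(u(x)-u(y))^2$. Letting the joints approach the nodes of $\mathcal T$ shows that every graph Laplacian on the $k=6n^2+2$ interface nodes is a limit of patches. If all patches lay in $\mathcal G_p$, its closure would have dimension at least $k(k-1)/2\ge18n^4$. ∎

**Remark.** Anisotropy cannot be removed from Theorem 1. On a fixed Kuhn mesh, isotropic thermal responses lie in the closed cone generated by finitely many forms $(u(x)-u(y))^2$. If the condition number stayed bounded for all patches, the limiting argument of part 2 would put every such form in that cone. But a finitely generated cone of positive semidefinite matrices contains only finitely many rays of rank one.

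## 5 Application to the asynchronous iteration

**Corollary 8.** *Let every patch satisfy the assumptions of Section 2 and receive its Global model from Theorem 1. Put $\kappa=1$ for the exact models and $\kappa=(1+\varepsilon)\max_s\gamma_s$ for the thermal ones. If $0\le\sigma(s,j)\le\min(D,j)$ and $\omega=1/(2D+1)$, then iteration (1) converges to the Reference solution $u^*$, and*
$$\|u_j-u^*\|_{\mathbf F}^2\le\Big(1-\frac1{(2D+1)\kappa}\Big)^j\|u_0-u^*\|_{\mathbf F}^2 .$$

*Proof.* By assembly, $\mathbf F\preceq\mathbf G\preceq\kappa\mathbf F$. The rest is the usual energy estimate for incremental aggregated gradients (see [18]). Put
$$E_j=\|u_j-u^*\|_{\mathbf F}^2,\qquad v_j=u_{j+1}-u_j,\qquad h_j=\sum_sA_sF_sA_s^T\big(u_j-u_{j-\sigma(s,j)}\big),$$
with $v_j=0$ for $j<0$. The Cauchy–Schwarz inequality gives
$$\|h_j\|_{\mathbf G^{-1}}^2\le\sum_sF_s\big(A_s^T(u_j-u_{j-\sigma(s,j)})\big)\le D\sum_{i=j-D}^{j-1}\|v_i\|_{\mathbf G}^2 .$$

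By (1), $h_j=\mathbf F(u_j-u^*)+\mathbf Gv_j/\omega$. Expand its norm and use $\|\mathbf F(u_j-u^*)\|_{\mathbf G^{-1}}^2\ge E_j/\kappa$. With $\theta=1-\omega/\kappa$, we obtain
$$E_{j+1}\le\theta E_j-2D\|v_j\|_{\mathbf G}^2+\omega D\sum_{i=j-D}^{j-1}\|v_i\|_{\mathbf G}^2 .$$

For $D=0$ this is the result. Otherwise, divide by $\theta^{j+1}$ and sum over $j$. Since $\theta^{-D}\le(1-D\omega)^{-1}\le2$, the coefficient of $\theta^{-i-1}\|v_i\|_{\mathbf G}^2$ is at most $-2D+2\omega D^2\le0$. ∎

**Remark.** With exact models, no bound on the delays is needed if the iteration is replaced by a single correction. Any reply $F_sv-b_s$ to known data $v$, however old, determines $b_s$ because $G_s=F_s$. Once every patch has replied, one Global solve gives $u^*$.

## 6 Conclusion

For regular patches, material data on a fixed mesh suffice to make the convergence of the Global/Local coupling independent of the contrast, without a spectral coarse space. In 2D, and for 3D thermal problems, the Global model only has to grow by a constant factor. In 3D elasticity it must grow by a factor of order $n$ in the worst case, which brings it to the size of a dense superelement.

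These are worst-case results with unoptimized constants. The elastic patches of Section 4 use unrestricted Fine meshes and moduli, with bodies that touch at single nodes. For 3D thermal problems, the bound $n^3/\varepsilon$ has the optimal order in $n$ for fixed $\varepsilon$. Whether its dependence on $\varepsilon$ is optimal remains open.
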